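# A SHORT PROOF OF THE BLONDEL–NESTEROV BOUNDS ON THE JOINT SPECTRAL RADIUS OF COMPACT SETS OF NONNEGATIVE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blondel and Nesterov proved that the joint spectral radius $\rho$ and the joint column radius $\sigma$ of a nonempty compact set $\mathcal M$ of nonnegative $n\times n$ matrices satisfy $\sigma/p\le\rho\le\sigma$, where $p=\min\{n,|\mathcal M|\}$. We prove this theorem in a few lines from the definitions, by summing a single series. The factors $n$ and $|\mathcal M|$ come from the same argument, and reducible sets need no separate treatment. The proof uses no eigenvectors, extremal norms, duality, or perturbation. We also give a short proof of the companion theorem on independent column uncertainty, and we refine the factor $p$ when the columns vary in independent blocks.

**Key words.** joint spectral radius, joint column radius, nonnegative matrices, linear Lyapunov functions, independent column uncertainty

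**AMS subject classifications.** 15A18, 15A60, 15B48

## 1. Introduction

Let $\mathcal M$ be a nonempty compact set of real $n\times n$ matrices, and consider the switching system

$$x_{k+1}=A_kx_k,\qquad A_k\in\mathcal M. \tag{1.1}$$

The fastest exponential growth that this system allows is measured by the *joint spectral radius* (JSR) of Rota and Strang [12],

$$\rho(\mathcal M)=\limsup_{k\to\infty}r_k^{1/k},\qquad r_k=\max\{\|A_1\cdots A_k\|:\ A_1,\dots,A_k\in\mathcal M\}. \tag{1.2}$$

Its value is the same for all norms. The JSR governs the stability of (1.1) [13] and the regularity of wavelets [4]. However, it is NP-hard to approximate [14], and the question whether $\rho(\mathcal M)\le1$ is undecidable [3]. This makes tractable bounds of guaranteed quality valuable.

For nonnegative matrices, Blondel and Nesterov [2] introduced such a bound, the *joint column radius* (JCR) $\sigma(\mathcal M)$. It is the best growth rate that can be certified by linear Lyapunov functions with positive coefficients. Their main result [2, Theorem 1] says that the JCR overestimates the JSR by a factor of at most $p=\min\{n,|\mathcal M|\}$. They perturb the matrices to make them positive, obtain a critical matrix from the optimality conditions of a convex program, and apply Perron–Frobenius theory. Removing the perturbation then takes a limit theorem for the JCR and the continuity of the JSR.

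The shortest alternative we know in the literature combines two unrelated arguments.

- *The factor $n$.* Gaubert and Stott [6, Proposition 6 and Theorem 7] take a monotone invariant norm and approximate it by a linear form within a factor $n$. They work with finite sets having no common nontrivial invariant face of the orthant, for which a theorem of Guglielmi and Protasov [7] supplies the norm. These restrictions can be avoided by using an almost extremal norm in the manner of [12]. One still has to construct the norm and compare it with a linear form, and this comparison does not see the number of matrices.
- *The factor $|\mathcal M|$.* For finite sets, this follows from the inequality $\rho(\sum_{A\in\mathcal M}A)\le|\mathcal M|\,\rho(\mathcal M)$ of [1, Corollary 1], together with the Collatz–Wielandt formula for the spectral radius of the sum.

Related bounds for general invariant cones are due to Protasov, Jungers, and Blondel [11].

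In this paper, one construction gives both factors, and no theorem on matrices or norms is invoked. Starting from the vector of all ones, we repeatedly apply a sum of $p$ transposed matrices from $\mathcal M$, chosen so that the result dominates the image under every single transposed matrix. The $k$th iterate is a sum of $p^k$ terms, each of norm at most $r_k$. A discounted sum of the iterates gives the required Lyapunov function.

The ingredients have precedents. Domination by a sum of at most $p$ matrices is used in [2], where it is applied once, to the critical matrix. Powers of a sum are expanded into products in [1, Lemma 1]. Summing discounted iterates is the classical Neumann series device, and finite variants of it appear in [5, Lemma 2] and [6, equation (5)]. Our contribution is to choose the $p$ matrices anew at every step. There is then no need to find a critical matrix or an extremal norm beforehand.

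Section 2 contains the complete proof of the main theorem. Section 3 treats sets with independent column uncertainty, for which the JCR is exact. Section 4 gives two further uses of the construction.

**Notation.** The entries of $x\in R^n$ are written $x^{(i)}$, and $\langle x,y\rangle=x^Ty$. We write $\mathbf 1$ for the all-ones vector and $e_i$ for the coordinate vectors. Inequalities between vectors, strict or not, are understood entrywise. We put $\|x\|=\max_i|x^{(i)}|$, and in (1.2) we use the largest absolute column sum as the matrix norm. Thus $\|P\|=\|P^T\mathbf 1\|$ for a nonnegative matrix $P$. The product of length zero is the identity, and $r_0=1$. The spectral radius of a matrix $A$ is $\rho(A)$. The cardinality $|\mathcal M|$ may be infinite.

## 2. Joint column (row) radius

Let $\mathcal M$ be a nonempty compact set of nonnegative $n\times n$ matrices. Its JCR is

$$\sigma(\mathcal M)=\inf_{u>0}\ \max_{A\in\mathcal M}\ \max_{1\le i\le n}\frac{(A^Tu)^{(i)}}{u^{(i)}}.$$

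This is definition (2.4) of [2], written in the variable $u=e^x$. Equivalently, $\sigma(\mathcal M)$ is the infimum of the numbers $\lambda\ge0$ for which some vector $u>0$ satisfies

$$A^Tu\le\lambda u\qquad\text{for all }A\in\mathcal M. \tag{2.1}$$

The following lemma constructs such vectors.

**LEMMA 1.** *Let $\mathcal M$ be as above, and let $p$ be a positive integer. Suppose that for every $v\ge0$ there are $B_1,\dots,B_p\in\mathcal M$, not necessarily distinct, such that*

$$A^Tv\le B_1^Tv+\dots+B_p^Tv\qquad\text{for all }A\in\mathcal M. \tag{2.2}$$

*Then $\sigma(\mathcal M)\le p\,\rho(\mathcal M)$.*

*Proof.* Put $v_0=\mathbf 1$, and let $v_{k+1}$ be the right-hand side of (2.2) for $v=v_k$. By induction, $v_k$ is a sum of $p^k$ vectors $P^T\mathbf 1$, where each $P$ is a product of $k$ matrices from $\mathcal M$. Hence $v_k\ge0$ and $\|v_k\|\le p^kr_k$. For any $\lambda>p\,\rho(\mathcal M)$, the series

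$$u=\sum_{k=0}^\infty\lambda^{-k}v_k$$

therefore converges by the root test, and $u\ge\mathbf 1$. For every $A\in\mathcal M$,

$$A^Tu=\sum_{k=0}^\infty\lambda^{-k}A^Tv_k\overset{(2.2)}{\le}\sum_{k=0}^\infty\lambda^{-k}v_{k+1}=\lambda(u-\mathbf 1)\le\lambda u.$$

Thus $\sigma(\mathcal M)\le\lambda$. $\square$

The main theorem follows at once.

**THEOREM 1** (Blondel and Nesterov). *For every nonempty compact set $\mathcal M$ of nonnegative $n\times n$ matrices,*

$$\frac1p\,\sigma(\mathcal M)\le\rho(\mathcal M)\le\sigma(\mathcal M),\qquad p=\min\{n,|\mathcal M|\}. \tag{2.3}$$

*Proof.* Given $v\ge0$, choose for each $i$ a matrix $A\in\mathcal M$ that maximizes $(A^Tv)^{(i)}$. At most $p$ different matrices are chosen. List them as $B_1,\dots,B_p$, with repetitions if necessary. All the vectors $B_j^Tv$ are nonnegative, so (2.2) holds, and Lemma 1 gives the first inequality.

For the second, let $\lambda$ and $u>0$ satisfy (2.1), and scale $u$ so that $u\ge\mathbf 1$. Every product $P$ of length $k$ then satisfies $P^T\mathbf 1\le P^Tu\le\lambda^ku$. Hence $r_k\le\lambda^k\|u\|$ and $\rho(\mathcal M)\le\lambda$. $\square$

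Transposing all the matrices leaves the JSR unchanged. Therefore (2.3) also holds for the *joint row radius* $\sigma(\{A^T:A\in\mathcal M\})$.

A slight variation of [2, Example 1] shows that the count in Lemma 1 gives the best possible constant.

*Example 1.* Let $1\le m\le n$ and $\mathcal M=\{A_1,\dots,A_m\}$, with $A_i=\mathbf 1e_i^T$. Since $A_iA_j=A_j$, we have $\rho(\mathcal M)=1$. Condition (2.1) says that $\langle\mathbf 1,u\rangle\le\lambda u^{(i)}$ for $i\le m$. Adding these inequalities gives $\lambda\ge m$. In view of (2.3), $\sigma(\mathcal M)=m=p$.

## 3. Sets with independent column uncertainty

Suppose now that the columns can be selected separately:

$$\mathcal M=\{(a_1,\dots,a_n):\ a_i\in Q_i,\ i=1,\dots,n\}, \tag{3.1}$$

where the sets $Q_i\subset R^n_+$ are nonempty and compact. For each $v$, a single matrix then maximizes all the entries of $A^Tv$. Lemma 1 applies with $p=1$, and so $\rho(\mathcal M)=\sigma(\mathcal M)$.

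Theorem 2 of [2] also identifies this value with the largest spectral radius in $\operatorname{Conv}(\mathcal M)$; see [8, 9] for later proofs and extensions. To obtain this part, define $F:R^n\to R^n$ by

$$F(v)^{(i)}=\max_{A\in\mathcal M}(A^Tv)^{(i)},\qquad i=1,\dots,n.$$

This map is order preserving and positively homogeneous. It is also continuous, since $\|F(v)-F(v')\|\le r_1\|v-v'\|$. The next lemma is a known case of the nonlinear Collatz–Wielandt theorem [10, Theorem 3.1]. We prove it directly, by the vanishing discount method of dynamic programming.

**LEMMA 2.** *For every nonempty compact set $\mathcal M$ of nonnegative $n\times n$ matrices, there is a nonzero vector $w\ge0$ with $F(w)=\sigma(\mathcal M)\,w$.*

*Proof.* Write $\sigma=\sigma(\mathcal M)$, fix $\lambda>\sigma$, and consider the closed set

$$X=\{x\ge0:\ \mathbf 1+F(x)\le\lambda x\}.$$

There are $\mu<\lambda$ and $u>0$ with $F(u)\le\mu u$, and all large multiples of $u$ belong to $X$. So $X$ is nonempty, and we may choose $x\in X$ minimizing $\langle\mathbf 1,x\rangle$.

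The vector $y=(\mathbf 1+F(x))/\lambda$ satisfies $0<y\le x$. Hence $\mathbf 1+F(y)\le\mathbf 1+F(x)=\lambda y$, that is, $y\in X$. By minimality $y=x$. Thus $x>0$ and

$$F(x)=\lambda x-\mathbf 1\le\Big(\lambda-\frac1{\|x\|}\Big)x.$$

It follows that $\sigma\le\lambda-1/\|x\|$. The nonnegative unit vector $w_\lambda=x/\|x\|$ therefore satisfies

$$\|F(w_\lambda)-\lambda w_\lambda\|=\frac1{\|x\|}\le\lambda-\sigma.$$

Any limit point $w$ of $w_\lambda$ as $\lambda\downarrow\sigma$ has the required property. $\square$

**THEOREM 2** (Blondel and Nesterov). *Let $\mathcal M$ have the form (3.1), with nonempty compact sets $Q_i\subset R^n_+$. Then there is an extreme point $A_*$ of $\operatorname{Conv}(\mathcal M)$, belonging to $\mathcal M$, such that*

$$\max_{A\in\operatorname{Conv}(\mathcal M)}\rho(A)=\rho(\mathcal M)=\sigma(\mathcal M)=\rho(A_*). \tag{3.2}$$

*Proof.* Take $w$ from Lemma 2. The linear function $\langle\cdot,w\rangle$ attains its maximum over $\operatorname{Conv}(Q_i)$ at an extreme point $a_i$, which necessarily lies in $Q_i$. The matrix $A_*=(a_1,\dots,a_n)$ belongs to $\mathcal M$, and it is extreme in $\operatorname{Conv}(\mathcal M)$ because each of its columns is extreme. Since $A_*^Tw=F(w)=\sigma(\mathcal M)w$ and $\rho(A_*)^k\le\|A_*^k\|\le r_k$, we get

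$$\sigma(\mathcal M)\le\rho(A_*)\le\rho(\mathcal M)\overset{(2.3)}{\le}\sigma(\mathcal M).$$

Finally, (2.1) is preserved under convex combinations of matrices. For $A\in\operatorname{Conv}(\mathcal M)$, Theorem 1 applied to $\{A\}$ thus gives $\rho(A)\le\sigma(\{A\})\le\sigma(\mathcal M)$. $\square$

In [2], the assertion about $A_*$ is stated under the assumption that the infimum defining the JCR is attained. The proof above does not need this assumption. We also recover [2, Corollary 1].

**COROLLARY 1.** *On nonnegative matrices, the spectral radius is a quasi-convex function of any one column, the other columns being held fixed.*

*Proof.* Apply Theorem 2 with $Q_i=\{x,y\}$ and with all other $Q_j$ singletons. The maximum of the spectral radius over the resulting segment is attained at an endpoint. $\square$

## 4. Applications

We close with two consequences of Lemma 1 and its proof.

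### 4.1. Independent blocks of columns

The uncertainty in a model may couple a few columns while leaving different groups of columns independent. An example is a Leontief model in which the data are correlated only within each sector of the economy. In this situation the quality of the JCR is controlled by the individual groups, however large $n$ is.

**COROLLARY 2.** *Let $n=n_1+\dots+n_s$ with all $n_l\ge1$, and let $\mathcal Q_l$ be a nonempty compact set of nonnegative $n\times n_l$ matrices for each $l$. Then the set $\mathcal M=\{(C_1,\dots,C_s):C_l\in\mathcal Q_l\}$ satisfies*

$$\frac1q\,\sigma(\mathcal M)\le\rho(\mathcal M)\le\sigma(\mathcal M),\qquad q=\max_{1\le l\le s}\min\{n_l,|\mathcal Q_l|\}.$$

*Proof.* Fix $v\ge0$. For each $l$, choose a list $C_{l,1},\dots,C_{l,q}$ in $\mathcal Q_l$ that contains a maximizer of each of the $n_l$ entries of $C^Tv$ over $C\in\mathcal Q_l$. The $q$ matrices $B_j=(C_{1,j},\dots,C_{s,j})$ belong to $\mathcal M$ and satisfy (2.2). Lemma 1 gives the first inequality, and the second is part of Theorem 1. $\square$

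A single block gives (2.3). Blocks of one column give the equality of the JSR and the JCR in (3.2).

### 4.2. A finite construction of Lyapunov functions

The series in Lemma 1 can be truncated without error. Let $\mathcal M$ and $p$ be as in Theorem 1, and let $\lambda>p\,\rho(\mathcal M)$. Since $\|v_k\|\le p^kr_k$, there is an index $N\ge1$ with $v_N\le\lambda^N\mathbf 1$. The positive vector $u=\sum_{k=0}^{N-1}\lambda^{-k}v_k$ then satisfies

$$A^Tu\le\lambda\big(u-\mathbf 1+\lambda^{-N}v_N\big)\le\lambda u\qquad\text{for all }A\in\mathcal M.$$

For finite $\mathcal M$ and any such $\lambda$, a solution of (2.1) is thus obtained by finitely many arithmetic operations and comparisons. Along every nonnegative trajectory of (1.1), it satisfies $\langle u,x_{k+1}\rangle\le\lambda\langle u,x_k\rangle$.

## REFERENCES

Statement numbers in [1], [5], and [6] refer to the arXiv versions.

[1] V. D. Blondel and Y. Nesterov, *Computationally efficient approximations of the joint spectral radius*, SIAM J. Matrix Anal. Appl., 27 (2005), pp. 256–272; arXiv:math/0407485.

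[2] V. D. Blondel and Y. Nesterov, *Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 865–876.

[3] V. D. Blondel and J. N. Tsitsiklis, *The boundedness of all products of a pair of matrices is undecidable*, Systems Control Lett., 41 (2000), pp. 135–140.

[4] I. Daubechies and J. C. Lagarias, *Two-scale difference equations. II. Local regularity, infinite products of matrices and fractals*, SIAM J. Math. Anal., 23 (1992), pp. 1031–1079.

[5] S. Gaubert and J. Gunawardena, *The Perron–Frobenius theorem for homogeneous, monotone functions*, Trans. Amer. Math. Soc., 356 (2004), pp. 4931–4950; arXiv:math/0105091.

[6] S. Gaubert and N. Stott, *A convergent hierarchy of non-linear eigenproblems to compute the joint spectral radius of nonnegative matrices*, Math. Control Relat. Fields, 10 (2020), pp. 573–590; arXiv:1805.03284.

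[7] N. Guglielmi and V. Protasov, *Exact computation of joint spectral characteristics of linear operators*, Found. Comput. Math., 13 (2013), pp. 37–97; arXiv:1106.3755.

[8] V. Kozyakin, *Hourglass alternative and the finiteness conjecture for the spectral characteristics of sets of non-negative matrices*, Linear Algebra Appl., 489 (2016), pp. 167–185; arXiv:1507.00492.

[9] Y. Nesterov and V. Y. Protasov, *Optimizing the spectral radius*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 999–1013.

[10] R. D. Nussbaum, *Convexity and log convexity for the spectral radius*, Linear Algebra Appl., 73 (1986), pp. 59–122.

[11] V. Y. Protasov, R. M. Jungers, and V. D. Blondel, *Joint spectral characteristics of matrices: A conic programming approach*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2146–2162.

[12] G.-C. Rota and W. G. Strang, *A note on the joint spectral radius*, Indag. Math., 22 (1960), pp. 379–381.

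[13] R. Shorten, F. Wirth, O. Mason, K. Wulff, and C. King, *Stability criteria for switched and hybrid systems*, SIAM Rev., 49 (2007), pp. 545–592.

[14] J. N. Tsitsiklis and V. D. Blondel, *The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate*, Math. Control Signals Systems, 10 (1997), pp. 31–40.
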